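# One-Sample, Single-Pass Semidefinite Programming with Near-Optimal Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex problems over $d\times d$ positive semidefinite matrices whose objective terms or constraints arrive one at a time and cannot be revisited. Stochastic conditional gradient methods and matrix multiplicative weights can process one term per iteration, but they keep a dense $d\times d$ gradient estimate. We give a method that reaches accuracy $\varepsilon$ from $\mathcal O(\varepsilon^{-2}\log(d/\varepsilon))$ samples and stores only $\tilde{\mathcal O}(1/\varepsilon)$ vectors. If the terms are $L$-smooth, $\tilde{\mathcal O}(\sqrt{L/\varepsilon})$ vectors suffice. The sample bound is statistically optimal for $\varepsilon\ge d^{-\mathcal O(1)}$. Both storage bounds match, up to logarithmic factors, the space needed to write down a solution. The method computes no eigenvectors and assumes no eigengap or low-rank optimum. Its cost does not depend on the number of terms.

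## 1 INTRODUCTION

We study the separable stochastic program

$$\min_{W\in\mathcal W}\Big\{F(W)\triangleq \mathbb E_\xi\, g_\xi(\langle A_\xi,W\rangle)\Big\},\qquad \mathcal W\triangleq\{W\in\mathbb S_+^{d\times d}:\operatorname{Tr}W=1\}.\tag{1}$$

Each $A_\xi$ is symmetric with operator norm at most one. Each $g_\xi:\mathbb R\to\mathbb R$ is convex and $1$-Lipschitz. Finite sums with $m$ terms are a special case. Trace inequalities and nuclear norm balls reduce to $\mathcal W$ by the usual embeddings.

At iteration $t$ the algorithm sees one term $(A_t,g_t)$. It may multiply $A_t$ by vectors and evaluate a subgradient of $g_t$. The term is then discarded. We distinguish two settings:

- **(S1)** The functions $g_\xi$ may be non-smooth. We write $L=\infty$.
- **(S2)** Every derivative $g_\xi'$ is $L$-Lipschitz. Without loss of generality, $L\ge\varepsilon$.

### Application Focus: SDPs with a Stream of Constraints

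Setting (S1) covers, through an exact penalty, the semidefinite program (SDP)

$$\min_{W\in\mathcal W}\ \langle C,W\rangle\quad\text{subject to}\quad\langle A_\xi,W\rangle\in\mathcal K_\xi\ \text{ almost surely},\tag{2}$$

where the $\mathcal K_\xi$ are closed intervals and $\|C\|\le1$.

Dresdner et al. (2022) call an SDP *strongly constrained* when it has very many constraints. They propose a conditional gradient method (CGM) that exploits separability and reads one constraint per iteration. Low storage is one of their reasons for choosing CGM. However, sampling puts that advantage at risk. Their method keeps a table with one entry per constraint, together with a gradient estimate that is dense in general. Existing storage-optimal solvers avoid the dense matrix by rereading all constraints at every iteration.

We ask whether one sample per iteration, the optimal convergence rate and optimal storage can be had together. They can, and separability determines how much storage is needed.

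**Contributions.** Let

$$r(\varepsilon,L)\triangleq\min\big\{1/\varepsilon,\ \sqrt{L/\varepsilon}\big\}.$$

- Our method, MS-Oja, solves Problem (1) in one pass over $\mathcal O(\varepsilon^{-2}\log(d/\varepsilon))$ samples. It stores $\tilde{\mathcal O}(r(\varepsilon,L))$ vectors and multiplies each of them once by each sample (Theorem 4.2).
- In (S1) the stream need not be random. On any fixed sequence of $T$ terms, the expected regret is $\mathcal O(\sqrt{T\log(dT)})$, using $\tilde{\mathcal O}(\sqrt T)$ vectors.
- In the worst case a solution has rank $\Omega(\min\{d,r(\varepsilon,L)\})$, and encoding it takes $d$ times as many bits (Theorem 5.1). Without separability, this bound rises to $\Omega(\min\{d,\varepsilon^{-2}\})$.

| Algorithm | Samples | Storage | Single pass |
|---|---|---|---|
| H-1SFW (Vladarean et al., 2020) | $\varepsilon^{-6}$ | $d^2$ | yes |
| MOST-FW⁺ (Akhtar and Rajawat, 2021) | $\varepsilon^{-4}$ | $d^2$ | yes |
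| H-SAG-CGM/v2 (Dresdner et al., 2022) | $\varepsilon^{-2}$ for fixed $m$ | $d^2+m$ | no |
| Matrix multiplicative weights | $\varepsilon^{-2}$ | $d^2$ | yes |
| **MS-Oja, (S1)** | $\varepsilon^{-2}$ | $d/\varepsilon$ | yes |
| **MS-Oja, (S2)** | $\varepsilon^{-2}$ | $d\sqrt{L/\varepsilon}$ | yes |
| Lower bound | $\varepsilon^{-2}$ | $d\min\{d,r(\varepsilon,L)\}$ | |

*Table 1: Worst-case bounds, up to logarithmic factors. The first three methods apply to general domains, use Euclidean normalizations and measure infeasibility in an $\ell_2$ sense. For Problem (2) we measure the mean violation.*

## 2 RELATED WORK

**CGM with Sampled Constraints.** Yurtsever et al. (2018) handle affine constraints in CGM by smoothing. Vladarean et al. (2020), Akhtar and Rajawat (2021) and Dresdner et al. (2022) sample the constraints. Each of these stochastic methods computes eigenvectors of an aggregate of past samples, so the aggregate must be kept.

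**Low-Storage SDP Solvers.** The solvers of Yurtsever et al. (2021) and Ding et al. (2021) keep a dual vector and a low-rank description of the solution. They access the whole constraint map repeatedly. Garber and Kaplan (2023) maintain low-rank iterates under strict complementarity and a warm start. Barvinok (1995) and Pataki (1998) show that $T$ linear measurements can always be matched at rank $\mathcal O(\sqrt T)$. Our method reaches this rank, up to logarithms, without holding two measurements at once.

**Matrix Multiplicative Weights.** This method has regret $\mathcal O(\sqrt{T\log d})$ over $\mathcal W$ (Tsuda et al., 2005; Arora and Kale, 2007). Sketched versions (Carmon et al., 2019; Brandão et al., 2026) play rank-one matrices. They still multiply by the sum of all past gradients, which must be stored or reread. Frequent Directions (Liberty, 2013) compresses such sums, but its error scales with the trace norm of the terms. Here that norm can be $d$.

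**Online PCA.** For linear losses there is a rank-one optimum. Garber (2019) asked whether the rule of Oja (1982) has low regret on arbitrary streams. A recent preprint shows that it does not (arXiv:2612.14446). Another obtains nearly optimal online PCA with linear memory (arXiv:2612.21107). We claim nothing new for online PCA. In Problem (1) the gradients depend on the algorithm's own randomness, and Theorem 5.1 rules out storage independent of $\varepsilon$.

**Origins of the Tools.** We relate a matrix product to a sum by complex interpolation, following the proof of the multivariate Golden–Thompson inequality by Sutter et al. (2017). Switching between independent sketches comes from Ben-Eliezer et al. (2020). Bounding adaptivity by leaked information comes from Dwork et al. (2015). Lemma 4.3 splits a spectrum into head and tail as Hutch++ does (Meyer et al., 2021). Our weighting of experts on several time scales follows Gaillard et al. (2014) and Daniely et al. (2015). The main new ingredient is the recursion in Lemma 4.2, in which each time scale provides the bound needed by the sketches on the next.

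## 3 PRELIMINARIES

**Notation.** The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The identity matrix is $\mathrm{Id}$. The notation $\tilde{\mathcal O}$ hides polylogarithmic factors in $d$, $T$, $1/\varepsilon$ and the inverse failure probability. For a nonzero $V\in\mathbb C^{d\times K}$, let

$$\rho(V)\triangleq \operatorname{Re}(VV^*)/\|V\|_F^2 .$$

This matrix lies in $\mathcal W$, has rank at most $2K$, and is unchanged if $V$ is rescaled.

**Assumption.** Upper bounds count real numbers and assume exact arithmetic. The current sample is read-only input and does not count as storage.

**Optimality Conditions.** Let $W^\star$ minimize $F$ and set $F^\star=F(W^\star)$. A random $W\in\mathcal W$ is $\varepsilon$-suboptimal if $\mathbb E F(W)-F^\star\le\varepsilon$.

### 3.1 Online Learning with Limited Feedback

We reduce Problem (1) to the following game. A finite alphabet $\mathcal S$ is fixed in advance. So are, for each $t\le T$, a *reference distribution* $q_t>0$ on $\mathcal S$ and real symmetric matrices $B_t(s)$, $s\in\mathcal S$, of norm at most one.

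At iteration $t$ the learner plays $W_t\in\mathcal W$. A symbol $s_t$ is then drawn, with fresh randomness, from a distribution $p_t$ that may depend on $W_1,s_1,\dots,s_{t-1},W_t$. The learner receives $B_t\triangleq B_t(s_t)$. For an interval $I$ of iterations, define the *regret* and the *leakage* by

$$\operatorname{Reg}(I)\triangleq\max_{W\in\mathcal W}\sum_{t\in I}\langle B_t,W-W_t\rangle,\qquad \ell(I)\triangleq\sum_{t\in I}\log\frac{p_t(s_t)}{q_t(s_t)} .$$

The reference distributions appear only in the analysis. If they are uniform, then $\ell(I)\le|I|\log|\mathcal S|$.

For Problem (1), we condition on the samples and round each subgradient to a sign:

$$\mathcal S=\{\pm1\},\qquad B_t(s)=sA_t,\qquad p_t\text{ has mean }\mu_t\triangleq-\tfrac12\, g_t'(\langle A_t,W_t\rangle).\tag{3}$$

This is where separability enters. The iterate affects the next gradient through only one bit.

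## 4 ALGORITHM & CONVERGENCE

### 4.1 A Multi-Scale Oja Method

The inputs are a horizon $T$ that is a power of two, a failure probability $\delta\le1/2$, and a nondecreasing *budget* function $b\ge0$. Let $\Lambda$ be the smallest power of two with $\Lambda\ge c_0\log(dT/\delta)$, and set

$$R=64\Lambda^2,\qquad \alpha=\Lambda/R,\qquad \gamma=\alpha/16,\qquad \nu=2\Lambda R,$$

$$\eta(N)=\tfrac18\sqrt{\Lambda/N},\qquad K(N)=400\,\gamma^{-2}\big(\lceil\sqrt{b(N)}\rceil+\Lambda\big).$$

The absolute constant $c_0$ is large enough that

$$\Lambda\ge64\qquad\text{and}\qquad e^{\Lambda}\ge 10\,d\,T(\nu+1)R/\delta.\tag{4}$$

We assume $T>\Lambda$, since the bounds below are trivial otherwise.

Let $N_0=T$ and $N_{j+1}=\lceil N_j/R\rceil$, stopping at the first $J$ with $N_J\le\Lambda$. Every $N_j$ is a power of two. Level $j$ divides $\{1,\dots,T\}$ into consecutive *blocks* of length $N_j$. A block at level $j<J$ is an *epoch*. The blocks of level $j+1$ inside it are its *windows*.

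There are at most $2T$ blocks and at most $T$ epochs. Each epoch $I$ has at most $R$ windows and satisfies $\eta(|I|)\le1/8$.

---

**Algorithm 1: MS-Oja.** For $t=1,\dots,T$:

1. For each epoch $I$ starting at $t$ and each $l=0,\dots,\nu$, create an *expert* $a$ with wealth $1$ and
$$\eta_a=\eta(|I|),\qquad z_a=\eta_a\big(1+\mathrm i\,\Lambda\cos(\pi l/\nu)\big).$$
Give it one *sketch* for each window $I'$ of $I$. Initialize that sketch as an independent $d\times K(|I'|)$ real standard Gaussian matrix.
2. For each expert $a$ with a window starting at $t$, make that window's sketch the *active* sketch $V_a$. Split its wealth into a *stake* $\sigma_a$ (fraction $1-\alpha$) and a *reserve* (fraction $\alpha$). Wealth always means stake plus reserve.
3. Play, in factored form,
$$W_t=\frac{\sum_a\eta_a\sigma_a\,\rho(V_a)}{\sum_a\eta_a\sigma_a}.$$
4. Receive $B_t$. For each expert, set
$$\sigma_a\leftarrow\sigma_a\big(1+2\eta_a\langle B_t,\rho(V_a)-W_t\rangle\big).$$
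5. Multiply every sketch of each expert $a$, active or not, on the left by $\mathrm{Id}+z_aB_t$.
6. Delete the experts whose epoch ends at $t$.

---

Since $\eta_a\le1/8$, stakes stay positive and $\mathrm{Id}+z_aB_t$ is invertible. One epoch per level is alive at any time. The number of stored vectors is therefore at most

$$J(\nu+1)R\,K(T)=\tilde{\mathcal O}\big(1+\sqrt{b(T)}\big).\tag{5}$$

Under (3), an iteration costs one product with $A_t$ and $\mathcal O(d)$ further operations per stored vector. The same products give $\langle A_t,W_t\rangle$.

### 4.2 Analysis Through Transfer Matrices

For $z\in\mathbb C$ and $I=\{t_0,\dots,t_1\}$, define

$$E_t(z)\triangleq e^{-z\langle B_t,W_t\rangle+z^2/2}\,(\mathrm{Id}+zB_t),\qquad M_I(z)\triangleq E_{t_1}(z)\cdots E_{t_0}(z).$$

Call a block $I$ of length $N$ *tame* if

$$\log\|M_I(x+\mathrm iy)\|\le24\sqrt{\Lambda N}\;x\qquad\text{whenever } 0\le x\le\eta(N),\ |y|\le\eta(N).$$

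**Lemma 4.1.** *Every block of length at most $\Lambda$ is tame. Every tame block $I$ satisfies $\operatorname{Reg}(I)\le24\sqrt{\Lambda|I|}$.*

Consider an expert $a$ and one of its windows $I'$. Let $\Gamma$ be the initial value of the corresponding sketch, and let $M'=M_{I'}(z_a)$. Let $P$ be the product of the $E_t(z_a)$ over the earlier windows of the epoch. Call the sketch *accurate* if

$$\frac{\|M'P\|_F^2}{\|P\|_F^2}\le\frac{\|M'P\Gamma\|_F^2}{\|P\Gamma\|_F^2}+\frac\alpha8\|M'\|^2.\tag{6}$$

**Lemma 4.2.** *If all windows of an epoch are tame and all sketches of its experts are accurate, then the epoch is tame.*

Both lemmas are deterministic. Appendix B contains the proofs.

**Discussion.** The error in (6) is proportional to $\|M'\|^2$, which could be exponentially large. The experts one level below bound this norm by a polynomial in $dT/\delta$, at their own step size. Our step size is smaller by a factor $8\Lambda$. The maximum principle converts the polynomial bound into a constant at the smaller step size. Errors therefore do not compound across levels. This use of the maximum principle is the reason for complex step sizes.

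### 4.3 Sketch Error Bounds

An active sketch influences the gradients in its own window. The next lemma shows that a sketch with $K$ columns tolerates about $\gamma^4K^2$ bits of such influence.

**Lemma 4.3.** *Let $\Sigma\in\mathcal W$, let $\gamma\in(0,1)$, and let $h\ge1$ be an integer. Let $\Gamma$ be a $d\times K$ standard Gaussian matrix with $K\ge400h/\gamma^2$. There is an event $\mathcal G$, determined by $\Sigma$ and $\Gamma$, with $\mathbb P(\mathcal G)\ge1-2e^{-h}$, such that every fixed $D$ with $0\preceq D\preceq\Sigma$ satisfies*

$$\mathbb P\Big(\mathcal G\ \text{and}\ \big|\langle D,\tfrac1K\Gamma\Gamma^T-\mathrm{Id}\rangle\big|>\gamma\Big)\le4e^{-h^2}.$$

**Lemma 4.4.** *With probability at least $1-\delta$, every sketch whose window $I'$ satisfies $\ell(I')\le b(|I'|)$ is accurate.*

Appendix C contains the proofs.

**Discussion.** The unconditional failure probability of a Gaussian sketch is only exponential in $K$. A direct union bound over sign sequences would therefore need about $T$ columns. The event $\mathcal G$ does not depend on $D$, so we pay for it once. This saves a square root.

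### 4.4 Convergence Rates

**Theorem 4.1.** *In the game of Section 3.1, MS-Oja has the following property with probability at least $1-\delta$. For every block $I$, if $\ell(I')\le b(|I'|)$ for all blocks $I'\subsetneq I$, then*

$$\operatorname{Reg}(I)\le24\sqrt{\Lambda|I|}.$$

*Proof.* Work on the event of Lemma 4.4. The blocks of level $J$ are tame by Lemma 4.1. By Lemma 4.2 and induction on the level, every block contained in $I$ is tame, including $I$ itself. Lemma 4.1 gives the bound. ∎

Our main result follows by bounding the leakage of (3).

**Theorem 4.2.** *Run MS-Oja with the feedback (3) and $\delta=1/T$, so that $\Lambda=\mathcal O(\log(dT))$.*

*(a) In (S1), take $b(N)=N$. For every fixed sequence of terms and every $W\in\mathcal W$,*

$$\mathbb E\sum_{t=1}^T\big[g_t(\langle A_t,W_t\rangle)-g_t(\langle A_t,W\rangle)\big]\le50\sqrt{\Lambda T}.$$

*(b) In (S2), take $b(N)=30L\sqrt{\Lambda N}+\Lambda$. For i.i.d. terms, the same bound holds with $W=W^\star$.*

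*Consequently, for i.i.d. terms, a uniformly random iterate is $\varepsilon$-suboptimal with $T=\mathcal O(\varepsilon^{-2}\log(d/\varepsilon))$. The method stores $\tilde{\mathcal O}(d\,r(\varepsilon,L))$ numbers and multiplies each sample by $\tilde{\mathcal O}(r(\varepsilon,L))$ vectors.*

For Problem (2), let $f^\star$ be the optimal value and let $v(W)\triangleq\mathbb E_\xi\operatorname{dist}(\langle A_\xi,W\rangle,\mathcal K_\xi)$ be the mean violation.

**Corollary 4.1.** *Suppose that (2) is feasible, that products with $C$ are available, and that a known $\lambda\ge1$ satisfies*

$$\langle C,W\rangle-f^\star\ge-\tfrac\lambda2\,v(W)\qquad\text{for all }W\in\mathcal W.$$

*This holds under strong duality with a multiplier $|y^\star(\xi)|\le\lambda/2$. Then one pass over $\mathcal O(\varepsilon^{-2}\log(d/\varepsilon))$ sampled constraints, with storage $\tilde{\mathcal O}(d/\varepsilon)$, yields $W\in\mathcal W$ with*

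$$|\mathbb E\langle C,W\rangle-f^\star|\le2\lambda\varepsilon\qquad\text{and}\qquad\mathbb E\,v(W)\le4\varepsilon.$$

**Corollary 4.2.** *Suppose the $m$ constraints $\langle A_i,W\rangle\le\beta_i$, with $\|A_i\|\le1$, are feasible in $\mathcal W$. They are presented one at a time in any order, which may contain repetitions and depend on the iterates. With probability at least $1-\delta$, MS-Oja violates the presented constraint by more than $\varepsilon$ only $\mathcal O(\varepsilon^{-2}\log(d/(\varepsilon\delta)))$ times. It reads only the current constraint and stores $\tilde{\mathcal O}(d\sqrt{\log(2m)}/\varepsilon)$ numbers.*

Appendix D proves Theorem 4.2 and both corollaries.

**Discussion.** With linear $g_\xi$ and diagonal $A_\xi$, Problem (1) includes finding one coin with bias of order $\varepsilon$ among $d$ coins. By Fano's inequality, this takes $\Omega(\varepsilon^{-2}\log d)$ samples even with unlimited memory. For $\varepsilon\ge d^{-\mathcal O(1)}$, our storage savings thus cost only a constant factor in samples.

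Corollary 4.2 matches, in the same range of $\varepsilon$, the mistake bound for online learning of quantum states (Aaronson et al., 2018), without storing the state. Cycling through the constraints until none triggers an update gives a matrix that satisfies all $m$ of them within $\varepsilon$.

## 5 STORAGE LOWER BOUND

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $L\in[\varepsilon,\infty]$, and suppose $r\triangleq\lfloor c\min\{d,r(\varepsilon,L)\}\rfloor\ge1$. There is a family of instances of Problem (1) with smoothness $L$ such that:*

*(a) On each instance, every $W\in\mathcal W$ with $F(W)\le F^\star+2\varepsilon$ has rank at least $0.9r$.*

*(b) Suppose an algorithm returns an $\varepsilon$-suboptimal solution on each instance. If its output is determined by an $S$-bit final state and by randomness independent of the data, then $S\ge dr/256-1$.*

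Appendix E contains the proof.

**Discussion.** The bound holds for any number of samples or passes, because it concerns the size of the answer. The entire working storage of MS-Oja is within logarithmic factors of that size.

The proof also applies to the non-separable function $\|W-W^\star\|_F$, whose subgradients have norm at most one. There it gives $r$ of order $\min\{d,\varepsilon^{-2}\}$. No method for general Lipschitz objectives can therefore attain the storage bound of Theorem 4.2.

## 6 CONCLUSION

Separable convex problems over the spectrahedron can be solved in one pass, at the optimal statistical rate, in about the space that a solution occupies. That space is $d/\varepsilon$ for non-smooth terms and $d\sqrt{L/\varepsilon}$ for smooth terms, up to logarithms and the trivial cap of $d^2$.

The result is theoretical. Its constants and logarithmic factors are large, and we have not analyzed rounding errors. For very sparse constraints, storing the samples may be cheaper. It remains open whether the same sample and storage bounds hold for root-mean-square infeasibility.

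---

# Supplementary Material

## A Background

We use four known facts.

**(F1)** (Davidson and Szarek, 2001, Theorem II.13.) Let $\Gamma$ be an $h\times K$ standard Gaussian matrix with $h\le K$. Then $\mathbb E\|\Gamma\|\le\sqrt K+\sqrt h$. With probability at least $1-2e^{-u^2/2}$, all singular values of $\Gamma$ lie within $\sqrt h+u$ of $\sqrt K$.

**(F2)** (Laurent and Massart, 2000, Lemma 1.) For independent standard Gaussians $\zeta_i$ and weights $w_i\ge0$,

$$\mathbb P\Big(\big|\textstyle\sum_iw_i(\zeta_i^2-1)\big|>2\|w\|_2\sqrt u+2\|w\|_\infty u\Big)\le2e^{-u}.$$

**(F3)** (Trefethen, 2013, Theorems 8.2 and 15.2.) Let $\kappa>1$. Let $\psi$ be entire, with $|\psi|\le M$ inside the ellipse with foci $\pm1$ and semi-axes $(\kappa\pm\kappa^{-1})/2$. Its degree-$\nu$ interpolant at the points $\cos(\pi l/\nu)$ has error at most $4M\kappa^{-\nu}/(\kappa-1)$ on $[-1,1]$. The Lebesgue constant of these points is at most $1+\log(\nu+1)$. Hence

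$$\max_{[-1,1]}|\psi|\le\big(1+\log(\nu+1)\big)\max_{0\le l\le\nu}|\psi(\cos(\pi l/\nu))|+\frac{4M\kappa^{-\nu}}{\kappa-1}.$$

**(F4)** (Meckes, 2019, Theorem 5.17.) If $f$ is $1$-Lipschitz on $SO(d)$ in the Frobenius norm, then $\mathbb P(f\ge\mathbb Ef+u)\le e^{-(d-2)u^2/24}$ under Haar measure.

## B Proofs of Lemmas 4.1 and 4.2

For $z=x+\mathrm iy$ we have $(\mathrm{Id}+zB_t)^*(\mathrm{Id}+zB_t)=\mathrm{Id}+2xB_t+|z|^2B_t^2$. Since $B_t$ is real symmetric and $B_t^2\preceq\mathrm{Id}$, every $V\ne0$ satisfies

$$\begin{aligned}\frac{\|E_t(z)V\|_F^2}{\|V\|_F^2}&\le e^{-2x\langle B_t,W_t\rangle+x^2-y^2}\big(1+2x\langle B_t,\rho(V)\rangle+x^2+y^2\big)\\&\le\exp\big(2x\langle B_t,\rho(V)-W_t\rangle+2x^2\big).\end{aligned}\tag{7}$$

The last inner product lies in $[-2,2]$. Therefore

$$\log\|M_I(x+\mathrm iy)\|\le|I|\,(2x+x^2)\qquad\text{for all }x\ge0,\ y\in\mathbb R.\tag{8}$$

### B.1 Proof of Lemma 4.1

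If $N\le\Lambda$ and $0\le x\le\eta(N)$, then $N(2+x)\le2N+\frac18\sqrt{\Lambda N}\le3\sqrt{\Lambda N}$. So (8) proves the first claim.

For the second claim, let $H=\sum_{t\in I}(B_t-\langle B_t,W_t\rangle\mathrm{Id})$. Then $\operatorname{Reg}(I)=\lambda_{\max}(H)$ and $M_I(x)=\mathrm{Id}+xH+\mathcal O(x^2)$. Hence $\log\|M_I(x)\|=x\operatorname{Reg}(I)+\mathcal O(x^2)$ as $x\downarrow0$. Divide by $x$ and use tameness. ∎

### B.2 Proof of Lemma 4.2

Let the epoch $I$ have length $N$ and windows $I_1,\dots,I_n$, where $n\le R$. Write $\eta=\eta(N)$.

**Step 1: A constant bound on each window.** We claim that

$$\|M_{I_k}(x+\mathrm iy)\|\le e\qquad\text{for }0\le x\le2\eta,\ |y|\le2\Lambda\eta.\tag{9}$$

If $N<R$, the windows are single iterations, and (9) follows from (8) because $x\le1/4$. Otherwise they have length $N/R$, and $\eta(N/R)=8\Lambda\eta$. Tameness then applies throughout the region in (9) and gives

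$$\log\|M_{I_k}(x+\mathrm iy)\|\le24\sqrt{\Lambda N/R}\cdot2\eta=3/4.$$

**Step 2: A bound at the experts' step sizes.** Line 4 of the algorithm changes the total wealth by

$$2\sum_a\eta_a\sigma_a\langle B_t,\rho(V_a)-W_t\rangle,$$

which is zero by the definition of $W_t$. Total wealth thus grows only when an expert is created. No expert ever holds more than $T(\nu+1)$.

Fix an expert $a$ of $I$. Let $Z_k$ be its wealth after window $k$, with $Z_0=1$. Put $u_t=2\eta\langle B_t,\rho(V_a)-W_t\rangle$, evaluated at iteration $t$, and $\pi_k=\prod_{t\in I_k}(1+u_t)$. Then

$$Z_k/Z_{k-1}=\alpha+(1-\alpha)\pi_k\ge(1-\alpha)(\pi_k+\alpha).$$

Let $P_0=\mathrm{Id}$ and $P_k=M_{I_k}(z_a)P_{k-1}$. Let $\Gamma_k$ be the initial value of the $k$th sketch. Up to scalar factors, this sketch equals $P_{k-1}\Gamma_k$ when it becomes active and is then multiplied by $E_t(z_a)$ at each iteration.

Since $|u_t|\le4\eta\le1/2$, we have $e^{u_t}\le(1+u_t)e^{u_t^2}\le(1+u_t)e^{16\eta^2}$. Multiplying (7) over the window gives

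$$\frac{\|P_k\Gamma_k\|_F^2}{\|P_{k-1}\Gamma_k\|_F^2}\le e^{18\eta^2|I_k|}\pi_k.$$

Now use (6), (9) and $e^2<8$:

$$\frac{\|P_k\|_F^2}{\|P_{k-1}\|_F^2}\le e^{18\eta^2|I_k|}(\pi_k+\alpha)\le\frac{e^{18\eta^2|I_k|}}{1-\alpha}\cdot\frac{Z_k}{Z_{k-1}}.$$

We multiply over $k$, using $\|P_0\|_F^2=d$, $18\eta^2N\le0.3\Lambda$ and $(1-\alpha)^{-R}\le e^{2\Lambda}$. By (4),

$$\|M_I(z_a)\|^2\le\|P_n\|_F^2\le d\,T(\nu+1)\,e^{2.3\Lambda}\le e^{3.3\Lambda}.\tag{10}$$

**Step 3: From these points to a segment.** Fix unit vectors $v_1,v_2\in\mathbb C^d$. Define the entire functions

$$\phi(z)=v_1^*M_I(z)v_2,\qquad\psi(w)=\phi\big(\eta(1+\mathrm i\Lambda w)\big).$$

Let $\kappa=1+1/\Lambda$. The ellipse in (F3) lies in the region $|\operatorname{Re}w|\le2$, $|\operatorname{Im}w|\le1/\Lambda$. There, (9) gives $|\psi|\le e^R$. Also $\kappa^{\nu}\ge2^{2R}$. Combining (F3) with (10) and $\Lambda\ge64$, we obtain, for $|y|\le\Lambda\eta$,

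$$|\phi(\eta+\mathrm iy)|\le\big(1+\log(\nu+1)\big)e^{1.65\Lambda}+4\Lambda(e/4)^R\le e^{2\Lambda}.\tag{11}$$

**Step 4: From the segment to a rectangle.** On the rectangle $0\le\tau\le1$, $|\theta|\le\Lambda$, compare the subharmonic function $\log|\phi(\eta(\tau+\mathrm i\theta))|$ with the harmonic function

$$G(\tau,\theta)=2\Lambda\tau+2T\,\frac{\sin\tau\,\cosh\theta}{\cosh\Lambda}.$$

The first is at most $G$ on the whole boundary:

- At $\tau=0$, it is at most $0$ by (8).
- At $\tau=1$, it is at most $2\Lambda$ by (11).
- At $|\theta|=\Lambda$, it is at most $3N\eta\tau\le T\tau\le2T\sin\tau$ by (8).

The maximum principle extends the comparison to the interior. For $|\theta|\le1$, (4) gives $G\le(2\Lambda+1)\tau\le3\Lambda\tau$. With $x=\eta\tau$, this last quantity equals $24\sqrt{\Lambda N}\,x$. Taking the supremum over $v_1,v_2$ shows that $I$ is tame. ∎

## C Proofs of Lemmas 4.3 and 4.4

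### C.1 Proof of Lemma 4.3

Work in an eigenbasis of $\Sigma$. Index the top $\min\{h,d\}$ coordinates by $1$ and the remaining ones by $2$. Since $\operatorname{Tr}\Sigma=1$, we have $\|D_{22}\|\le\|\Sigma_{22}\|\le1/h$. Writing $\Pi_2$ for the projector onto the second group,

$$\|D_{21}\|_F^2+\|D_{22}\|_F^2=\|\Pi_2D\|_F^2\le\|\Pi_2D^{1/2}\|^2\operatorname{Tr}D\le1/h.\tag{12}$$

Define $\mathcal G=\{\|\Gamma_1\Gamma_1^T/K-\mathrm{Id}\|\le\gamma/3\}$. By (F1) with $u=\sqrt{2h}$, the singular values of $\Gamma_1/\sqrt K$ lie within $\gamma/8$ of $1$ with probability at least $1-2e^{-h}$. This implies $\mathcal G$.

The quantity to be bounded is

$$\big\langle D_{11},\tfrac1K\Gamma_1\Gamma_1^T-\mathrm{Id}\big\rangle+\tfrac2K\langle D_{21}\Gamma_1,\Gamma_2\rangle+\big\langle D_{22},\tfrac1K\Gamma_2\Gamma_2^T-\mathrm{Id}\big\rangle.$$

On $\mathcal G$, the first term is at most $\gamma/3$ in absolute value, because $D_{11}\succeq0$ has trace at most one.

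Given $\Gamma_1$ in $\mathcal G$, the second term is a centered Gaussian. By (12), its variance is $4\|D_{21}\Gamma_1\|_F^2/K^2\le8/(hK)$. It exceeds $\gamma/3$ in absolute value with probability at most $2e^{-\gamma^2hK/144}\le2e^{-h^2}$.

The third term has the form in (F2), with $\|w\|_2^2\le1/(hK)$ and $\|w\|_\infty\le1/(hK)$. Take $u=h^2$. Except with probability $2e^{-h^2}$, its absolute value is at most $2\sqrt{h/K}+2h/K\le\gamma/3$. ∎

### C.2 Proof of Lemma 4.4

Fix a sketch and use the notation of (6). Write $b=b(|I'|)$ and $h=\lceil\sqrt b\rceil+\Lambda$, so that $h^2\ge b+\Lambda$.

Condition on all iterates and symbols before $I'$. They determine $P$. They are independent of $\Gamma$, because a sketch affects no iterate before it becomes active.

For a string $\mathbf s\in\mathcal S^{I'}$, let $Q_{\mathbf s}$ be the ordered product of the matrices $\mathrm{Id}+z_aB_t(s_t)$ over $I'$, scaled to have operator norm one. Define

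$$\Sigma=\frac{\operatorname{Re}(P^*P)}{\|P\|_F^2},\qquad D_{\mathbf s}=\frac{\operatorname{Re}(P^*Q_{\mathbf s}^*Q_{\mathbf s}P)}{\|P\|_F^2}.$$

These matrices do not depend on $\Gamma$, and $0\preceq D_{\mathbf s}\preceq\Sigma\in\mathcal W$. For a matrix $D$, write $\widehat D=\langle D,\Gamma\Gamma^T\rangle/K$. Call $\mathbf s$ *bad* if the event $\mathcal G$ of Lemma 4.3 holds and $|\widehat D_{\mathbf s}-\operatorname{Tr}D_{\mathbf s}|>\gamma$. Each fixed string is bad with probability at most $4e^{-h^2}$.

Now condition also on all Gaussian initializations. The realized string then has law $p(\mathbf s)=\prod_{t\in I'}p_t(s_t)$. Let $q(\mathbf s)=\prod_{t\in I'}q_t(s_t)$. The condition $\ell(I')\le b$ means $p(\mathbf s)\le e^bq(\mathbf s)$. Averaging over the initializations gives

$$\mathbb P\big(\text{the realized string is bad and }\ell(I')\le b\big)\le e^b\sum_{\mathbf s}q(\mathbf s)\,\mathbb P(\mathbf s\text{ is bad})\le4e^{-\Lambda}.$$

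Apply Lemma 4.3 once more, with $D=\Sigma$. Except with probability $6e^{-\Lambda}$, the event $\mathcal G$ holds and $\widehat\Sigma\le1+\gamma$. Outside these two failure events, $\ell(I')\le b$ implies for the realized string that

$$\operatorname{Tr}D_{\mathbf s}\le\widehat D_{\mathbf s}+\gamma\le(1+\gamma)\frac{\widehat D_{\mathbf s}}{\widehat\Sigma}+\gamma\le\frac{\widehat D_{\mathbf s}}{\widehat\Sigma}+2\gamma.$$

The last step uses $\widehat D_{\mathbf s}\le\widehat\Sigma$. The matrix $M'$ is a scalar multiple of $Q_{\mathbf s}$, and $2\gamma=\alpha/8$. Multiplying by $\|M'\|^2$ therefore gives (6).

There are at most $T(\nu+1)R$ sketches, each failing with probability at most $10e^{-\Lambda}$. A union bound and (4) complete the proof. ∎

## D Proof of Theorem 4.2

Fix a comparator $W$ and put $\Delta_t=\langle A_t,W-W_t\rangle\in[-2,2]$. By convexity, the $t$th summand in the theorem is at most $2\mu_t\Delta_t$. Since $s_t$ has conditional mean $\mu_t$, the expected sum is at most

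$$2\,\mathbb E\sum_{t=1}^Ts_t\Delta_t\le2\,\mathbb E\operatorname{Reg}(\{1,\dots,T\}).$$

The regret never exceeds $2T$. It is therefore enough to show that it is at most $24\sqrt{\Lambda T}$ with probability at least $1-2/T$. The expected sum is then at most $48\sqrt{\Lambda T}+8\le50\sqrt{\Lambda T}$.

**Part (a).** Take uniform $q_t$. Then $\ell(I)\le|I|$ for every block, and Theorem 4.1 applies.

**Part (b).** Take $W=W^\star$. Let $q_t$ be the distribution on $\{\pm1\}$ with mean

$$\mu_t^\star=-\tfrac12\,g_t'(\langle A_t,W^\star\rangle).$$

Given the samples, the $q_t$ are fixed, so Theorem 4.1 applies conditionally. We show that small regret on a block forces small leakage on that block.

Since $|\mu_t^\star|\le1/2$,

$$\sum_{s=\pm1}\frac{p_t(s)^2}{q_t(s)}=1+\frac{(\mu_t-\mu_t^\star)^2}{1-(\mu_t^\star)^2}\le\exp\big(\tfrac43(\mu_t-\mu_t^\star)^2\big).$$

By iterated conditioning, $\exp\big(\ell(I)-\frac43\sum_{t\in I}(\mu_t-\mu_t^\star)^2\big)$ has expectation at most one. Moreover, $g_t'$ is nondecreasing and $L$-Lipschitz, so

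$$(\mu_t-\mu_t^\star)^2\le\tfrac L2(\mu_t-\mu_t^\star)\Delta_t.$$

By Markov's inequality, with probability at least $1-e^{-\Lambda}$,

$$\ell(I)\le\Lambda+L\sum_{t\in I}(\mu_t-\mu_t^\star)\Delta_t\le\Lambda+L\operatorname{Reg}(I)+L\sum_{t\in I}Y_t,$$

where $Y_t=(\mu_t-s_t-\mu_t^\star)\Delta_t\in[-4,4]$.

Now use the randomness of the samples. Given the Gaussian initializations and everything before sample $t$, the mean of $Y_t$ is $\frac12\langle\nabla F(W^\star),W^\star-W_t\rangle$. This is nonpositive by optimality of $W^\star$. By the Azuma–Hoeffding inequality, $\sum_{t\in I}Y_t\le6\sqrt{\Lambda|I|}$ with probability at least $1-e^{-\Lambda}$.

A union bound over at most $2T$ blocks shows that, with probability at least $1-\delta$, every block satisfies

$$\ell(I)\le\Lambda+L\operatorname{Reg}(I)+6L\sqrt{\Lambda|I|}.\tag{13}$$

Intersect this event with that of Theorem 4.1, and use induction from level $J$ to level $0$. If all blocks strictly inside $I$ are within budget, then $\operatorname{Reg}(I)\le24\sqrt{\Lambda|I|}$. By (13), $\ell(I)\le\Lambda+30L\sqrt{\Lambda|I|}=b(|I|)$, so $I$ is within budget too. At level $0$ we obtain the required regret bound.

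**Samples and storage.** For i.i.d. terms, $W_t$ is independent of sample $t$. A uniformly random index $\tau\le T$ therefore satisfies $\mathbb EF(W_\tau)-F^\star\le50\sqrt{\Lambda/T}$. This is at most $\varepsilon$ for a power of two $T=\mathcal O(\varepsilon^{-2}\log(d/\varepsilon))$. We draw $\tau$ in advance and stop there.

By (5), the budgets in (a) and (b) use $\tilde{\mathcal O}(1/\varepsilon)$ and $\tilde{\mathcal O}(1+\sqrt{L/\varepsilon})$ vectors, respectively. Both are valid in (S2), where we use the cheaper one. ∎

### D.1 Proof of Corollary 4.1

With probability $1/(1+\lambda)$, present the term with matrix $C$ and $g(x)=x$. Otherwise, present a sampled constraint with $g(x)=\operatorname{dist}(x,\mathcal K_\xi)$. This is an instance of (S1) with

$$F(W)=\frac{\langle C,W\rangle+\lambda v(W)}{1+\lambda},\qquad F^\star\le\frac{f^\star}{1+\lambda}.$$

Theorem 4.2 gives $\mathbb E\langle C,W\rangle-f^\star+\lambda\,\mathbb Ev(W)\le2\lambda\varepsilon$. This proves the upper bound on the objective. Together with the hypothesis, it gives $\mathbb Ev(W)\le4\varepsilon$. The hypothesis then gives $\mathbb E\langle C,W\rangle-f^\star\ge-2\lambda\varepsilon$. ∎

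### D.2 Proof of Corollary 4.2

Condition on any randomness in the order of presentation. Perform an iteration only when the presented constraint $i$ is violated by more than $\varepsilon$, and then set $s_t=i$ and $B_t(i)=-A_i$. If fewer than $T$ iterations occur, complete the game with a fixed symbol for the analysis.

Take uniform $q_t$ and $b(N)=N\log m$, so that every block is within budget. Choose a power of two $T=\mathcal O(\varepsilon^{-2}\log(d/(\varepsilon\delta)))$ with $24\sqrt{\Lambda T}\le\varepsilon T$. If $T$ violations occurred, comparison with a feasible matrix would give regret greater than $\varepsilon T$. By Theorem 4.1, this has probability at most $\delta$. The storage bound follows from (5). ∎

## E Proof of Theorem 5.1

**The instances.** Let $\Gamma$ be an $r\times r$ standard Gaussian matrix. Set $X=(\Gamma+\Gamma^T)/(40\sqrt r)$ if $\|\Gamma\|\le20\sqrt r$, and $X=0$ otherwise. Then $\|X\|\le1$. By (F1) and Markov's inequality, the truncation occurs with probability at most $0.1$.

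For symmetric $\Delta$, the Gaussian variable $\langle\Gamma,\Delta\rangle$ is at least $\|\Delta\|_F/2$ in absolute value with probability at least $0.6$. Hence

$$\mathbb E|\langle X,\Delta\rangle|\ge\frac{\|\Delta\|_F}{80\sqrt r}\ge\frac{\|\Delta\|_1}{80\,r}.\tag{14}$$

Let $h_L$ be the Huber function, equal to $Lx^2/2$ for $|x|\le1/L$ and to $|x|-1/(2L)$ otherwise. Set $h_\infty(x)=|x|$. This function is convex, $1$-Lipschitz and $L$-smooth, and $h_L(x)\ge\frac12\min\{Lx^2,|x|\}$.

For $U\in\mathbb R^{d\times r}$ with orthonormal columns, define an instance by

$$A=UXU^T,\qquad g(x)=h_L(x-\operatorname{Tr}X/r).$$

With $\Pi=UU^T$, the optimal value is $F^\star=0$, attained at $\Pi/r$.

**Near-optimal solutions are close to $\Pi/r$.** Suppose $F(W)\le2\varepsilon$ and put $\Delta=U^TWU-\mathrm{Id}/r$. Jensen's inequality gives $h_L(\mathbb E|\langle X,\Delta\rangle|)\le2\varepsilon$. Therefore $\mathbb E|\langle X,\Delta\rangle|\le4/r(\varepsilon,L)$. By (14), for small enough $c$,

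$$\|\Delta\|_1\le320c\le0.002.\tag{15}$$

In particular, $\langle\mathrm{Id}-\Pi,W\rangle\le0.002$. The Cauchy–Schwarz inequality gives

$$\|W-\Pi W\Pi\|_1\le2\|W^{1/2}\|_F\,\|W^{1/2}(\mathrm{Id}-\Pi)\|_F\le2\sqrt{0.002}.$$

Adding the two bounds, we obtain

$$\|W-\Pi/r\|_1\le0.1.\tag{16}$$

Testing $W-\Pi/r$ against the projector onto the range of $W$ gives $1-\operatorname{rank}(W)/r\le0.1$. This proves (a).

**Counting.** Take $c\le1/8$. Fix a rank-$r$ projector $\Pi'$ and let $\Pi$ be a uniformly random one. The function $\langle\Pi,\Pi'\rangle^{1/2}=\|\Pi'U\|_F$ is $1$-Lipschitz in the underlying rotation. Its mean is at most $r/\sqrt d\le\sqrt{r/8}$. By (F4) and $d\ge8$,

$$\mathbb P\big(\langle\Pi,\Pi'\rangle>r/2\big)\le e^{-dr/256}.$$

A maximal family of projectors with pairwise inner products at most $r/2$ thus has at least $e^{dr/256}$ members. Distinct members satisfy $\|\Pi-\Pi'\|_1\ge\|\Pi-\Pi'\|_F^2\ge r$. By (16), no matrix has objective value at most $2\varepsilon$ on two of these instances.

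For each fixed value of its randomness, the algorithm has at most $2^S$ possible outputs. On a uniformly random instance, it therefore achieves $F(W)\le2\varepsilon$ with probability at most $2^Se^{-dr/256}$. By Markov's inequality, this probability is at least $1/2$. This proves (b).

**The non-separable case.** If $F(W)=\|W-\Pi/r\|_F\le2\varepsilon$, then $\|\Delta\|_1\le2\varepsilon\sqrt r$. So (15) holds for every $r\le10^{-6}\varepsilon^{-2}$. For $r\le d/8$ the rest of the proof is unchanged, which gives the bound stated in Section 5. ∎
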